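# Randomly Perturbed Technologies with Roughly Increasing Returns: Thresholds, Dimension, and Saving

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the long-run position of an economy depends on its initial output in the optimal growth model with logarithmic utility, discount factor $\beta$, and an upper semicontinuous production function lying between two positive multiples of $x^\alpha$, where $1<\alpha<1/\beta$. If $\beta\alpha^2\ge1$, then after an arbitrarily small random perturbation of any such function, this dependence is almost surely purely discontinuous: all divergence between economies originates at indifference thresholds. The condition $\beta\alpha^2\ge1$ is sharp. For small smooth random perturbations of the Cobb-Douglas function with $\beta\alpha^2>1$, we show that almost surely the thresholds are dense, the attainable long-run positions have Hausdorff dimension close to $\ln(1/\alpha\beta)/\ln\alpha$, and the marginal propensity to save is almost everywhere close to $1/\alpha$ rather than to its unperturbed value $\alpha\beta$.

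*Keywords:* Optimal growth, increasing returns, Skiba point, value function, Hausdorff dimension.

*JEL Classification:* C61, O41

## 1 Introduction

Nonconvex technologies make the long run depend on initial conditions in two ways. A threshold may separate economies with different destinies, as in Skiba (1978) and Dechert and Nishimura (1983). Alternatively, increasing returns may gradually magnify every initial difference, a possibility emphasized by Romer (1986).

The simplest instance of the second mechanism has logarithmic utility and the production function $\theta x^\alpha$ with $1<\alpha<1/\beta$. The optimal saving rate is the constant $\alpha\beta$, any two economies diverge, and there is no point of indifference. Kamihigashi (2014, Subsection 4.2) considers a version with "roughly increasing" returns, in which the production function lies between $\underline\theta x^\alpha$ and $\overline\theta x^\alpha$. By bracketing the model between two Cobb-Douglas models, he proves that value iteration converges and that the value function is continuous.

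We ask whether economies with roughly increasing returns diverge for the same reason as the Cobb-Douglas economies that bracket them. The answer depends on $\beta\alpha^2$, a quantity that plays no role in either bracket.

To describe a typical technology, we multiply a given production function by a factor made of small bumps with independent random heights. The planner knows the resulting function, so the optimization problem remains deterministic. We measure the long-run position of an economy by its *index*, the limit of $\alpha^{-t}$ times log output at date $t$.

We prove two theorems. The first assumes $\beta\alpha^2\ge1$ and applies to perturbations of any upper semicontinuous technology with roughly increasing returns. It states that the attainable indices almost surely form a Lebesgue null set, and it bounds the dimension of this set. Thus gradual divergence disappears: two economies either keep a bounded output ratio forever or are separated by a threshold.

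The second theorem concerns small smooth perturbations of $\theta x^\alpha$. If $\beta\alpha^2<1$, there is no threshold. If $\beta\alpha^2\ge1$, thresholds and kinks of the value function are almost surely dense. If $\beta\alpha^2>1$, we also determine the dimension of the set of indices and the marginal propensity to save, up to errors proportional to the size of the perturbation. Neither quantity tends to its Cobb-Douglas value as the perturbation vanishes.

Section 2 presents the model and the theorems, whose proofs are in the Appendix. Section 3 derives some consequences and discusses earlier work. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Main Results

Let $\beta\in(0,1)$ and $\alpha\in(1,1/\beta)$. We call $f:\mathbb R_+\to\mathbb R_+$ *admissible* if it is upper semicontinuous and, for some $\underline\theta,\overline\theta>0$,

$$\underline\theta x^\alpha\le f(x)\le\overline\theta x^\alpha,\qquad x\ge0.\tag{2.1}$$

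The planner maximizes $\sum_{t\ge0}\beta^t\ln[f(x_t)-x_{t+1}]$ subject to $0\le x_{t+1}\le f(x_t)$. Let $v^*$ be the value function.

Zero consumption or zero capital yields utility $-\infty$, so we work with log output $y_t=\ln f(x_t)$ and log investment $k_t=\ln x_{t+1}$. Define

$$F(k)=\ln f(e^k),\qquad u(y,k)=\ln(e^y-e^k),$$

with $u(y,k)=-\infty$ if $k\ge y$. A *path from* $y\in\mathbb R$ is a real sequence $\{(y_t,k_t)\}$ with $y_0=y$, $k_t<y_t$, and $y_{t+1}=F(k_t)$. Let $V(y)$ be the supremum of $\sum\beta^tu(y_t,k_t)$ over these paths. Then $v^*(x)=V(\ln f(x))$ for $x>0$.

**Lemma 2.1.** *Let $f$ be admissible.*

(a) *$V$ is finite, Lipschitz, and strictly increasing. From every $y$ there is an optimal path, and there is a largest optimal first investment $h(y)$. If $y<y'$, no optimal first investment at $y$ exceeds one at $y'$.*

(b) *There is $R\ge1$, depending only on $\alpha,\beta,\underline\theta,\overline\theta$, such that every optimal path has an index $a=\lim_t\alpha^{-t}y_t$ satisfying*

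$$|y_t-\alpha^ta|\le R,\qquad|k_t-\alpha^ta|\le R,\qquad t\ge0.\tag{2.2}$$

(c) *The path $\{(y_t(w),k_t(w))\}$ generated by $h$ from $w$ is optimal. Its coordinates and its index $\zeta(w)$ are nondecreasing in $w$. The one-sided limits $\zeta(w-)$ and $\zeta(w+)$ are indices of optimal paths from $w$.*

By (2.2), two optimal paths keep a bounded output ratio if and only if they have the same index. We call $y$ a *threshold* if two optimal paths from $y$ have different indices. By (c), every discontinuity point of $\zeta$ is a threshold. The set of attainable long-run positions is described by

$$Z=\overline{\zeta(\mathbb R)}.$$

We now specify the perturbation. Fix a $C^2$ function $b:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and is strictly positive on $[-1/2,1/2]$. Let $\xi=\{\xi_j\}_{j\in\mathbb Z}$ be independent and identically distributed in $[0,1]$, with

$$\mathbb P(\xi_0=1)=0,\qquad\mathbb P(\xi_0\ge1-\eta)>0\quad\text{for all }\eta>0.\tag{2.3}$$

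The uniform distribution is an example. Given an admissible $f_0$ and $\epsilon>0$, let $f(0)=0$ and

$$f(x)=f_0(x)\exp\Big[\epsilon\sum_{j\in\mathbb Z}\xi_j\,b(\ln x-j)\Big],\qquad x>0.\tag{2.4}$$

Since $f_0\le f\le e^{2\epsilon}f_0$, the function $f$ is admissible with constants independent of $\xi$. We write $\dim$ for Hausdorff dimension.

**Theorem 2.1.** *Suppose that $\beta\alpha^2\ge1$. Let $f$ be given by (2.4), with any admissible $f_0$ and any $\epsilon>0$. Then almost surely $Z$ has Lebesgue measure zero and*

$$\dim Z\le\frac{\ln(1/\beta)}{2\ln\alpha}.\tag{2.5}$$

Since $h$ is monotone, the derivative of investment with respect to output exists almost everywhere. This is the marginal propensity to save,

$$\operatorname{MPS}(y)=e^{h(y)-y}h'(y).$$

**Theorem 2.2.** *Let $f$ be given by (2.4) with $f_0(x)=\theta x^\alpha$, $\theta>0$. There are $\epsilon_0,C>0$, depending only on $\alpha,\beta,\theta,b$, such that for each $\epsilon\in(0,\epsilon_0]$ the function $\zeta$ is strictly increasing for every $\xi$, and the following hold.*

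(a) *If $\beta\alpha^2<1$, then for every $\xi$ optimal paths are unique, $\zeta$ is a homeomorphism of $\mathbb R$, $v^*$ is continuously differentiable on $(0,\infty)$, and $|\operatorname{MPS}-\alpha\beta|\le C\epsilon$ almost everywhere.*

(b) *If $\beta\alpha^2\ge1$, then almost surely the thresholds are dense in $\mathbb R$, and $v^*$ fails to be differentiable on a dense subset of $(0,\infty)$.*

(c) *If $\beta\alpha^2>1$, then almost surely*

$$\left|\dim\overline{\zeta(I)}-\frac{\ln(1/\alpha\beta)}{\ln\alpha}\right|\le C\epsilon\quad\text{for every nondegenerate interval }I,\tag{2.6}$$

$$\left|\operatorname{MPS}(y)-\frac1\alpha\right|\le C\epsilon\quad\text{for almost every }y.\tag{2.7}$$

Conclusion (a) shows that the hypothesis $\beta\alpha^2\ge1$ in Theorem 2.1 cannot be weakened.

The following heuristic, which is not used in the proofs, explains this condition. Changing today's saving rate by $\alpha^{-n}$ costs about $\alpha^{-2n}$ in utility. It moves log investment at date $n$ by about one unit, which is enough to reach a better bump and gain about $\epsilon\beta^n$. If $\beta\alpha^2>1$, the gain exceeds the cost for large $n$, however small $\epsilon$ is.

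## 3 Corollaries

### 3.1 Divergence and Saving

**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, almost surely, for all $y\le y'$,*

$$\zeta(y'+)-\zeta(y-)=\sum_{w\in[y,y']}[\zeta(w+)-\zeta(w-)].\tag{3.1}$$

*In particular, if $[y,y']$ contains no threshold, then $|y_t(y')-y_t(y)|\le2R$ for all $t$.*

*Proof.* Removing the disjoint intervals $(\zeta(w-),\zeta(w+))$ from $[\zeta(y-),\zeta(y'+)]$ leaves a subset of the null set $Z$. This gives (3.1). The last claim follows from Lemma 2.1. □

**Corollary 3.2.** *In the setting of Theorem 2.2(c), let $\epsilon$ be sufficiently small. The saving rate $s(y)=e^{h(y)-y}$ is uniformly within $O(\epsilon)$ of $\alpha\beta$. Yet almost surely it has a strictly negative derivative almost everywhere and jumps upward in every nondegenerate interval.*

*Proof.* The first claim follows from (A.9). By (2.7), almost everywhere

$$s'=\operatorname{MPS}-s=1/\alpha-\alpha\beta+O(\epsilon)<0.$$

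At a threshold $y$ there are two optimal first investments $k<k'$, by (A.10). Lemma 2.1(a) gives $h(y-)\le k<k'\le h(y)$, and thresholds are dense. □

### 3.2 Comparison with Earlier Results

Existence and monotonicity of optimal paths in nonconvex one-sector models are well understood; see Dechert and Nishimura (1983), Amir et al. (1991), and Kamihigashi and Roy (2007). These parts of Lemma 2.1 are standard, as is the link between kinks of the value function and multiple optimal choices. Monotonicity allows multiple optimal first investments at no more than countably many output levels. It does not say whether such points occur or how much divergence they account for. To our knowledge, Theorems 2.1 and 2.2 are the first answers to these questions for roughly increasing returns.

The linearized Euler equation of the Cobb-Douglas model has roots $\alpha$ and $1/(\alpha\beta)$. Their product is $1/\beta$, as in Levhari and Liviatan (1972). In strongly concave models, the derivative of the optimal path is the solution of the linearized equation that is square summable with weights $\beta^t$ (Santos, 1991). When $\beta\alpha^2>1$, the Cobb-Douglas model follows the other root. Conclusion (2.7) says that random roughness restores the selection rule of the concave theory almost everywhere.

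The closest mathematical precedent is the inviscid Burgers equation with random data. Sinai (1992) and She et al. (1992) found that for Brownian initial velocity, the particles not absorbed by shocks form a set of dimension $1/2$. Molchan (2016) determined the dimension for fractional Brownian data. Our set $Z$ plays the role of that set, and our lower bound on its dimension uses a Hölder argument familiar from that literature (Handa, 1993). The upper bounds there rest on an explicit convex-hull formula and a specific Gaussian law. Neither is available here, and Theorem 2.1 permits an arbitrary admissible $f_0$.

Our upper bounds combine ideas from two other areas. Raising one random weight to separate an optimizer from its competitors is in the spirit of the isolation lemma of Mulmuley et al. (1987). Splicing ordered optimal paths, and passing cheaply through a family of them in many small steps, are ideas from Aubry-Mather theory (Aubry and Le Daeron, 1983; Mather, 1986).

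## 4 Examples

### 4.1 A Smooth Convex Technology

Let $f_0(x)=\theta x^\alpha$, and let $b$ be infinitely differentiable. At $k=\ln x$ we have

$$x^2f''(x)/f(x)=F'(k)^2-F'(k)+F''(k)=\alpha^2-\alpha+O(\epsilon).$$

Hence for small $\epsilon$, the function $f$ is smooth, strictly increasing, and strictly convex on $(0,\infty)$. Dense thresholds therefore require neither a discontinuity nor a change of curvature.

For $\beta=0.96$, the critical exponent $\beta^{-1/2}$ is about $1.021$. Take $\alpha=1.03$. The unperturbed model has $Z=\mathbb R$ and a marginal propensity to consume of $1-\alpha\beta\approx0.011$. For sufficiently small $\epsilon>0$, almost surely $\dim Z\approx0.38$, and the marginal propensity to consume is almost everywhere close to $1-1/\alpha\approx0.029$.

### 4.2 Exceptional Technologies

Let $f_0(x)=\theta x^\alpha$, and choose $b$ so that $\sum_jb(k-j)=1$. If all the $\xi_j$ are equal, then $f$ is Cobb-Douglas, $\zeta$ is a translation, and $Z=\mathbb R$. Thus "almost surely" cannot be replaced by "for every $\xi$" in Theorem 2.1. Taking $\xi_j=1$ with probability one shows that the first condition in (2.3) cannot simply be dropped.

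## 5 Concluding Remarks

With logarithmic utility and $\beta\alpha^2\ge1$, the gradual divergence of the Cobb-Douglas model does not survive the random perturbations (2.4). Divergence is instead carried entirely by thresholds. When $\beta\alpha^2<1$, gradual divergence survives all sufficiently small perturbations of this form.

We have not determined whether the bound (2.5) is the best possible over all admissible $f_0$, nor the marginal propensity to save when $\beta\alpha^2=1$. Because our argument is probabilistic, it also does not settle the case of a specific perturbation such as $\exp(\epsilon\cos\ln x)$.

## Appendix A Proofs

Let $\rho=\alpha\beta$ and $\sigma_t=k_t-y_t$. The letters $c$ and $C$ denote strictly positive constants that may change from line to line. They never depend on $\xi$ or on the dates $n$ and $t$.

### A.1 Proof of Lemma 2.1

Write $F(k)=\alpha k+\phi(k)$, where $\phi$ is bounded. Substituting $y_{t+1}=\alpha y_t+\alpha\sigma_t+\phi(k_t)$ shows that the utility of a path equals

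$$\frac{y_0}{1-\rho}+\sum_{t\ge0}\beta^t\Big[g(\sigma_t)+\frac{\beta\phi(k_t)}{1-\rho}\Big],\qquad g(\sigma)=\ln(1-e^\sigma)+\frac{\rho\sigma}{1-\rho}.\tag{A.1}$$

The rearrangement is valid because $\sigma_t<0$ and $\phi$ is bounded. The function $g$ is maximized at $\ln\rho$ and tends to $-\infty$ at both ends of $(-\infty,0)$. Hence $V(y)-y/(1-\rho)$ is bounded, and a path within one unit of optimality satisfies

$$\beta^t[g(\ln\rho)-g(\sigma_t)]\le C,\qquad t\ge0.\tag{A.2}$$

A maximizing sequence of paths therefore has a subsequence along which every $k_t$ converges. The return at date $t$ is upper semicontinuous in the investments and is at most $\alpha^t(|y_0|+C)$. By Fatou's lemma, the limiting investments are optimal. The same argument shows that the set of optimal first investments is compact.

Define the loss

$$r(y,k)=V(y)-u(y,k)-\beta V(F(k))\ge0.$$

It vanishes exactly when $k$ is an optimal first investment at $y$. We then call $(y,k)$ an *optimal pair*. By (A.2), there is a compact set $S\subset(-\infty,0)$ containing $k-y$ for every optimal pair. Put $\delta_0=-\frac12\max S$.

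For an optimal pair $(y,k)$ we have $V(y')-V(y)\ge u(y',k)-u(y,k)$. The right-hand side is strictly positive if $y'>y$, and it is at least $-C|y'-y|$ if $|y'-y|\le\delta_0$. Thus $V$ is strictly increasing and Lipschitz.

Let $(y,k)$ and $(y',k')$ be optimal pairs with $\max\{k,k'\}<y\le y'$. Then

$$r(y',k)+r(y,k')=\int_y^{y'}\!\!\int_k^{k'}u_{yk},\qquad u_{yk}=\frac{e^{k-y}}{(1-e^{k-y})^2}>0.\tag{A.3}$$

If $y<y'$ and $k'<k$, then (A.3) applies and its right-hand side is strictly negative, which is impossible. This proves (a).

Along a path of optimal pairs, $|y_{t+1}-\alpha y_t|\le C$ and $\sigma_t\in S$. Summing a geometric series gives (b). If a path consists of optimal pairs from some date on, then $\beta^tV(y_t)\to0$, so telescoping gives

$$\sum_t\beta^tu(y_t,k_t)=V(y_0)-\sum_t\beta^tr(y_t,k_t).\tag{A.4}$$

In particular, $h$ generates optimal paths. If $h(y)<h(y')$, then $F(h(y))<F(h(y'))$, for otherwise $h(y)$ would be strictly better than $h(y')$ at $y'$. Hence $F\circ h$ is nondecreasing, and so are $y_t(\cdot)$, $k_t(\cdot)$, and $\zeta$.

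Finally, let $w_n\to w$ from one side. Along a subsequence, $(y_t(w_n),k_t(w_n))$ converges to some $(y_t,k_t)$ for every $t$. We have

$$y_{t+1}\le F(k_t),\qquad V(y_t)=u(y_t,k_t)+\beta V(y_{t+1}).$$

Since $r\ge0$ and $V$ is strictly increasing, $y_{t+1}=F(k_t)$ and $r(y_t,k_t)=0$. The limit is an optimal path from $w$, and by (2.2) its index is $\lim\zeta(w_n)$. □

### A.2 Proof of Theorem 2.1

We use four lemmas. The first bounds the cost of switching between optimal paths. The second relates the bumps that optimal paths visit to bumps that are costly to avoid. The third counts the latter, and the fourth converts this count into a covering of $Z$.

Define the nondecreasing functions $G_t(w)=y_t(w)+k_t(w)$.

**Lemma A.1.** *If $y\le y'$, then $r(y',h(y))\le C[G_0(y')-G_0(y)]^2$.*

*Proof.* If $y'-y\le\delta_0$, then $h(y')\le y-\delta_0$, so (A.3) applies with a uniformly bounded integrand. Otherwise, since $V$ is Lipschitz,

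$$r(y',h(y))\le V(y')-V(y)\le C(y'-y)^2/\delta_0.\qquad\square$$

We next localize the problem. Fix an integer $i$ with

$$(\alpha-1)|i|>(\alpha+1)(4R+4),\tag{A.5}$$

and let $I=[i,i+1]$. Since $\zeta(y_1(w))=\alpha\zeta(w)$, we have $\alpha Z\subset Z$. Also $|\zeta(w)-w|\le R$. Hence every compact subset of $Z\setminus\{0\}$, after multiplication by a large power of $\alpha$, is covered by finitely many sets $\overline{\zeta(I)}$ with $i$ satisfying (A.5). It therefore suffices to bound the measure and the dimension of each of these countably many sets.

Let $I^+=[i-2R-2,\,i+2R+2]$. By (2.2),

$$|k_t(w)-\alpha^ti|\le\alpha^t(4R+2),\qquad w\in I^+.$$

Call an integer $j$ a *site of level $n$* if $|j-\alpha^ni|\le\alpha^n(4R+3)$. There are at most $C\alpha^n$ such sites. By (A.5), the intervals $\alpha^t[i-4R-4,\,i+4R+4]$, $t\ge0$, are pairwise disjoint. Thus sites of different levels are distinct, and for a site $j$ of level $n$,

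$$k_t(w)\notin(j-1,j+1)\qquad\text{for all }w\in I^+\text{ and }t\ne n.\tag{A.6}$$

Fix $\eta\in(0,1/2)$, and put $m=\frac12\beta\epsilon\eta\min_{[-1/2,1/2]}b$. Let $V(w;j,z)$ be the value at $w$ when $\xi_j$ is replaced by $z$. It is nondecreasing in $z$. We call a site $j$ of level $n$

- *visited* if $|k_n(w)-j|\le1/2$ for some $w\in I$;
- *high* if $\xi_j>1-2\eta$;
- *promising* if $V(w;j,1-\eta)>V(w;j,0)+m\beta^n$ for some $w\in I$, called a *witness*;
- *pivotal* if it is promising and $\xi_j\ge1-\eta$.

Let $Q_n$ and $P_n$ be the numbers of promising and pivotal sites of level $n$, respectively. Unless otherwise stated, constants in estimates involving these notions may depend on $i$, $\epsilon$, and $\eta$.

These numbers are measurable in $\xi$. Indeed, $V(w)$ is the limit as $T\to\infty$ of the $T$-period values with terminal reward $\beta^Ty_T/(1-\rho)$. Each of these is a supremum, over investments, of continuous extended-real functions of $\xi$. Moreover, by continuity in $w$, witnesses can be taken rational.

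**Lemma A.2.** (a) *Every visited site is high or promising.*

(b) $\mathbb EP_n=\mathbb P(\xi_0\ge1-\eta)\,\mathbb EQ_n$.

(c) *Let $j$ be a pivotal site of level $n$ with witness $w_0$. Then $|k_n(w_0)-j|<1$. Moreover, suppose that $w_0\ge w_1\ge\dots\ge w_L$ lie in $I^+$, that $k_n(w_L)\le k_n(w_0)-2$, and that $0\le t_1<\dots<t_L\le n$. Then, with $c$ independent of $L$,*

$$\sum_{l=1}^L\beta^{t_l}\big[G_{t_l}(w_{l-1})-G_{t_l}(w_l)\big]^2\ge c\beta^n.\tag{A.7}$$

*Proof.* (a) Suppose that $j$ is visited from $w$ and is not high. Raise $\xi_j$ to $1-\eta$, keeping the investments $k_t(w)$ fixed. No output falls, and output at date $n+1$ rises by a factor of at least $e^{2m/\beta}$. Consumption at that date rises by at least the same factor. Hence

$$V(w;j,1-\eta)\ge V(w)+2m\beta^n\ge V(w;j,0)+2m\beta^n.$$

(b) Whether $j$ is promising does not depend on $\xi_j$.

(c) We have $V(w_0)>V(w_0;j,0)+m\beta^n$. A path whose log investments avoid $(j-1,j+1)$ is unaffected by $\xi_j$. Any such path from $w_0$ therefore loses more than $m\beta^n$ relative to $V(w_0)$. Together with (A.6), this gives $|k_n(w_0)-j|<1$.

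Now consider the path from $w_0$ that invests $k_t(w_l)$ at dates $t_l\le t<t_{l+1}$, where $t_0=0$ and $t_{L+1}=\infty$. It is feasible because each switch is to a lower path. Its log investment at date $n$ is $k_n(w_L)<j-1$. By (A.6), it avoids $(j-1,j+1)$ at all dates, so it loses more than $m\beta^n$. By (A.4) and Lemma A.1, its loss is at most $C$ times the left-hand side of (A.7). □

List the pivotal sites of level $n$ in increasing order, keep every fourth one starting with the first, and choose a witness for each. This gives at least $P_n/4$ points of $I$. By Lemma A.2(c), consecutive witnesses $w,w'$ satisfy $k_n(w)\le k_n(w')-2$, so $w<w'$. We call them *neighbors*. By (A.7) with $L=1$, neighbors satisfy

$$G_t(w')-G_t(w)\ge c\beta^{(n-t)/2},\qquad0\le t\le n.\tag{A.8}$$

**Lemma A.3.** *For every $\xi$, we have $P_n\le C\beta^{-n/2}$. If $\beta\alpha^2\ge1$, then $\alpha^{-n}P_n\to0$.*

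*Proof.* Sum (A.8) with $t=0$ over all pairs of neighbors. The sum is at most $G_0(i+1)-G_0(i)\le C$. This proves the first claim, and also the second when $\beta\alpha^2>1$.

Suppose that $\beta\alpha^2=1$. Let $U_n$ be the union of the intervals $\alpha^{-n}[j-\frac12,j+\frac12]$ over the pivotal sites of level $n$. These sets lie in a fixed bounded interval, and $U_n$ has measure $\alpha^{-n}P_n$. It suffices to show that almost every $a\in\mathbb R$ lies in only finitely many $U_n$.

Define the nondecreasing functions $\widehat G_t(a)=\sup\{G_t(w):\zeta(w)\le a\}$. Using (2.2), and taking $w=a-R$ for the lower bound, we obtain

$$|\widehat G_t(a)-2\alpha^ta|\le6R\alpha^t.$$

Hence the integrals of $\alpha^{-t}\widehat G_t'$ over any bounded interval are bounded in $t$. By Fatou's lemma and Lebesgue's differentiation and density theorems, almost every $a$ has the following properties:

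- every $\widehat G_t$ is differentiable at $a$;
- $\liminf_t\alpha^{-t}\widehat G_t'(a)<\Lambda$ for some finite $\Lambda=\Lambda(a)$;
- either $a\notin Z$ or $a$ is a density point of $Z$.

Suppose that such an $a$ lies in $U_n$ for infinitely many $n$, and let $n\to\infty$ through these values. For each there is a witness $w_0$ of a pivotal site of level $n$ with $|\zeta(w_0)-a|\le(R+2)\alpha^{-n}$. Thus $a\in Z$, and $a$ is a density point.

Fix $L$ and dates $t_1<\dots<t_L$ with $\widehat G'_{t_l}(a)\le\Lambda\alpha^{t_l}$. Put $\tau_n=(2R+3)\alpha^{-n}/L$. Since $a$ is a density point of the closure of $\zeta(\mathbb R)$, we can choose $w_1,\dots,w_L$ with

$$\zeta(w_l)=\zeta(w_0)-l\tau_n+o(\alpha^{-n}).$$

For large $n$ these points decrease in $l$. By (2.2), they lie in $I^+$ and satisfy $k_n(w_L)\le k_n(w_0)-2$. For each fixed $t$, differentiability at $a$ gives

$$G_t(w_{l-1})-G_t(w_l)\le\widehat G_t(\zeta(w_{l-1}))-\widehat G_t(\zeta(w_l)-\alpha^{-2n})=\widehat G_t'(a)\tau_n+o(\alpha^{-n}).$$

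Substitute this into (A.7), divide by $\beta^n=\alpha^{-2n}$, and let $n\to\infty$. We obtain $c\le\Lambda^2(2R+3)^2/L$, which is false for large $L$. □

Let $N_n$ be the number of grid intervals $\alpha^{-n}[l,l+1)$, $l\in\mathbb Z$, that meet $\zeta(I)$. Then $1\le N_n\le C\alpha^n$. Writing $\mathbb E^*$ for outer expectation, define

$$D=\limsup_n\frac{\ln\mathbb E^*N_n}{n\ln\alpha},\qquad D_\eta=\limsup_n\frac{\ln(1+\mathbb EP_n)}{n\ln\alpha}.$$

**Lemma A.4.** *We have $D\le\sup_\eta D_\eta$. Almost surely, the upper box dimension of $\overline{\zeta(I)}$ is at most $D$.*

*Proof.* Fix $\delta>0$, and let $\ell=\lceil\delta n\rceil$. By (2.3), we can choose $\eta$ so that

$$p:=\mathbb P(\xi_0>1-2\eta)\le\alpha^{-1-2/\delta}/(4R+3).$$

Consider all sequences $(j_n,\dots,j_{n+\ell})$ in which $j_t$ is a site of level $t$ and

$$|j_t-\alpha^{t-n-\ell}j_{n+\ell}|\le2R+1.$$

There are at most $C\alpha^{n+\ell}(4R+3)^\ell$ such sequences, and each consists of distinct sites. The probability that one of them consists entirely of high sites is therefore at most

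$$C\alpha^{n+\ell}(4R+3)^\ell p^\ell\le C\alpha^{-n}.$$

Suppose that this event does not occur, and let $w\in I$. By (2.2), integers nearest to $k_n(w),\dots,k_{n+\ell}(w)$ form such a sequence. By Lemma A.2(a), one of them, say $j_t$, is promising. Also $|\zeta(w)-\alpha^{-t}j_t|\le(R+1)\alpha^{-n}$. Hence $N_n\le C\sum_{t=n}^{n+\ell}Q_t$.

Using $N_n\le C\alpha^n$ on the exceptional event, and then Lemma A.2(b), we obtain

$$\mathbb E^*N_n\le C+C\sum_{t=n}^{n+\ell}\mathbb EP_t.$$

Thus $D\le(1+\delta)\sup_\eta D_\eta$ for every $\delta>0$.

For any $D'>D$, Markov's inequality and the Borel-Cantelli lemma show that almost surely $N_n\le\alpha^{D'n}$ for all large $n$. This gives the second claim. □

Lemmas A.3 and A.4 yield $D\le\ln(1/\beta)/(2\ln\alpha)$. Hausdorff dimension is at most upper box dimension and is stable under countable unions, so (2.5) follows.

It remains to show that $\overline{\zeta(I)}$ is null. By Lemma A.2(a), it is covered by the closed intervals of radius $(R+1)\alpha^{-n}$ centered at $\alpha^{-n}j$, where $j$ ranges over the high or promising sites of level $n$. The expected sum of their lengths is at most

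$$C\,\mathbb P(\xi_0>1-2\eta)+C\alpha^{-n}\mathbb EQ_n,$$

where $C$ is independent of $\eta$. For fixed $\eta$, the second term tends to zero by Lemmas A.2(b) and A.3 and bounded convergence. The first term tends to zero with $\eta$. Hence the infimum of these sums over $n$ and rational $\eta$ is zero almost surely. □

### A.3 Proof of Theorem 2.2

Here $F'=\alpha+O(\epsilon)$ and $F''=O(\epsilon)$. All $O(\epsilon)$ terms are uniform, with constants depending only on $\alpha,\beta,\theta,b$. We take $\epsilon_0$ small enough for the finitely many requirements below.

Let $s_t=e^{\sigma_t}$. Along an optimal path, the first-order condition for $k_t$ is

$$\frac1{1-s_t}=1+\frac{\beta F'(k_t)}{1-s_{t+1}}.$$

Since $1/(1-s_t)$ is bounded and $0<\beta\inf F'\le\beta\sup F'<1$, iterating this equation gives

$$\beta\inf F'\le s_t\le\beta\sup F'.\tag{A.9}$$

Thus $\sigma_t=\ln\rho+O(\epsilon)$. The first-order condition also gives $(y_{t+1},\sigma_{t+1})=\Phi(y_t,\sigma_t)$, where

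$$\Phi(y,\sigma)=\Big(F(y+\sigma),\ \ln\big[1-\beta F'(y+\sigma)(e^{-\sigma}-1)\big]\Big).\tag{A.10}$$

In particular, an optimal path is determined by $(y_0,k_0)$.

Let $\lambda=1/\rho>1$. On an open strip $|\sigma-\ln\rho|<C\epsilon$ containing all optimal paths, $\Phi$ is $C^1$ with derivative $M+O(\epsilon)$, where

$$M=\begin{pmatrix}\alpha&\alpha\\0&\lambda\end{pmatrix}.$$

Since the strip is convex, the difference $\Delta_t=(\Delta y_t,\Delta\sigma_t)$ of two optimal paths satisfies

$$\Delta_{t+1}=(M+O(\epsilon))\Delta_t.\tag{A.11}$$

*Strict monotonicity and conclusion (b).* Both eigenvalues of $M$ exceed one, so there is a norm that $M+O(\epsilon)$ expands by a factor greater than one. Two distinct optimal paths therefore have an unbounded difference. By (2.2), they have different indices. Hence $\zeta$ is strictly increasing.

If $\beta\alpha^2\ge1$, then $Z$ is almost surely null, so $\zeta$ cannot be continuous on any nondegenerate interval. Thus thresholds are dense.

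At a threshold $y$ there are two optimal first investments. For each such $k$, the function $u(\cdot,k)+\beta V(F(k))$ touches $V$ from below at $y$. The two slopes $1/(1-e^{k-y})$ differ, so $V$ is not differentiable at $y$. Since $x\mapsto F(\ln x)$ is a diffeomorphism of $(0,\infty)$ onto $\mathbb R$, (b) follows.

From now on, suppose that $\beta\alpha^2\ne1$, that is, $\alpha\ne\lambda$. The eigenvectors of $M$ are $(1,0)$ for $\alpha$ and $(1,\lambda/\alpha-1)$ for $\lambda$. Put $\mu=\max\{\alpha,\lambda\}$ and $\nu=\min\{\alpha,\lambda\}$. Let $p_t$ and $q_t$ be the coordinates of $\Delta_t$ along the eigenvectors for $\mu$ and $\nu$, respectively, and set $\|\Delta_t\|=\max\{|p_t|,|q_t|\}$. Then

$$\|\Delta_{t+1}-M\Delta_t\|\le\kappa\|\Delta_t\|,\qquad0<\kappa=O(\epsilon).$$

We may assume that $\nu-\kappa>1$ and $\gamma:=4\kappa/(\mu-\nu)\le1/2$. Call $\Delta_t$ *fast* if $|p_t|\ge|q_t|$.

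**Lemma A.5.** *Every nonzero solution of (A.11) has the following properties.*

(i) $\|\Delta_{t+1}\|\ge(\nu-\kappa)\|\Delta_t\|$.

(ii) *If $\Delta_t$ is fast, then so is $\Delta_{t+1}$, and $\|\Delta_{t+1}\|\ge(\mu-\kappa)\|\Delta_t\|$.*

(iii) *If $\Delta_t$ is not fast, then $\|\Delta_t\|\le(\nu+\kappa)^t\|\Delta_0\|$.*

(iv) *If no $\Delta_t$ is fast, then $|p_0|\le\gamma|q_0|$.*

*Proof.* Property (i) is immediate. Property (ii) follows from

$$|p_{t+1}|\ge\mu|p_t|-\kappa\|\Delta_t\|,\qquad|q_{t+1}|\le(\nu+\kappa)\|\Delta_t\|.$$

If $\Delta_t$ is not fast, then by (ii) no earlier term is fast, and the second inequality gives (iii).

If $\gamma|q_t|<|p_t|<|q_t|$, the two inequalities show that $|p_t/q_t|$ is multiplied in one step by at least $(3\mu+\nu)/(\mu+3\nu)>1$. This cannot continue forever, which proves (iv). □

*Conclusion (a).* Here $\mu=\lambda$ and $\Delta\sigma_t=(\lambda/\alpha-1)p_t$. Since $\Delta\sigma_t$ is bounded, (ii) shows that the difference of two distinct optimal paths is never fast. As $\Delta y_0=p_0+q_0$, property (iv) gives

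$$|\Delta\sigma_0|\le O(\epsilon)|\Delta y_0|.$$

Hence optimal paths are unique, and $h$ is Lipschitz with $h'=1+O(\epsilon)$ almost everywhere. Together with (A.9), this gives $\operatorname{MPS}=\alpha\beta+O(\epsilon)$.

There is no threshold, so $\zeta$ is continuous. Since it is strictly increasing and $|\zeta(y)-y|\le R$, it is a homeomorphism. Finally, for $y'$ near $y$,

$$u(y',h(y))-u(y,h(y))\le V(y')-V(y)\le u(y',h(y'))-u(y,h(y')).$$

Thus $V'(y)=u_y(y,h(y))$ exists and is continuous.

*The lower bound in (2.6).* In the rest of the proof $\beta\alpha^2>1$, so $\mu=\alpha$ and $\nu=\lambda$. For $w<w'$, let $\Delta_t$ be the difference of the paths generated by $h$ from $w'$ and $w$. Since $\Delta y_t\ge0$ and $\Delta k_t\ge0$,

$$c\|\Delta_t\|\le G_t(w')-G_t(w)\le C\|\Delta_t\|.\tag{A.12}$$

Suppose that $\zeta(w')-\zeta(w)\le1$, and choose $t\ge0$ with $1\le\alpha^t[\zeta(w')-\zeta(w)]<\alpha$. Then $\|\Delta_t\|\le C$ by (2.2). By (i),

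$$w'-w\le C(\lambda-\kappa)^{-t}\le C[\zeta(w')-\zeta(w)]^{\log_\alpha(\lambda-\kappa)}.$$

Thus $\zeta^{-1}$ is locally Hölder continuous with exponent $\log_\alpha(\lambda-\kappa)$. Since a nondegenerate interval has dimension one, its image under $\zeta$ has dimension at least $\log_\alpha(\lambda-\kappa)$.

*The upper bound in (2.6).* We return to the interval $I=[i,i+1]$ of Subsection A.2. We may assume that $\chi:=(\alpha-\kappa)\beta^{1/2}>1$. Choose an integer $K$ with $\chi^K\beta^{1/2}>1$, and let $0<\delta<1/(K+2)$. For large $n$, put

$$\ell=\lceil\delta n\rceil,\qquad t=n-(K+1)\ell\ge0.$$

Fix $\eta$, and consider the pairs of neighbors $w<w'$ of level $n$. Since $\zeta$ is monotone, at most $N_{n-\ell}$ pairs have their two indices in different grid intervals of length $\alpha^{-(n-\ell)}$.

For any other pair, $\|\Delta_{n-\ell}\|\le C$ by (2.2). By (A.8) and (A.12), $\|\Delta_t\|\ge c\beta^{(K+1)\ell/2}$. If $\Delta_t$ were fast, (ii) would give

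$$C\ge\|\Delta_{n-\ell}\|\ge c(\alpha-\kappa)^{K\ell}\beta^{(K+1)\ell/2}=c\big(\chi^K\beta^{1/2}\big)^\ell.$$

This fails for all large $n$, uniformly in $\xi$. Hence $\Delta_t$ is not fast, and (iii) and (A.12) yield

$$G_0(w')-G_0(w)\ge c(\lambda+\kappa)^{-n}\beta^{(K+1)\ell/2}.$$

The left-hand sides sum to at most $C$ over all pairs. Counting both kinds of pairs, we obtain

$$P_n\le4N_{n-\ell}+C(\lambda+\kappa)^n\beta^{-(K+1)\ell/2}$$

for large $n$. Since $\eta$ was arbitrary, Lemma A.4 gives

$$D\le\max\left\{(1-\delta)D,\ \log_\alpha(\lambda+\kappa)+\frac{\delta(K+1)}2\log_\alpha\frac1\beta\right\}.$$

Either $D=0$ or $D>(1-\delta)D$. In both cases $D$ is bounded by the second entry. Letting $\delta\downarrow0$, we get $D\le\log_\alpha(\lambda+\kappa)$.

By Lemma A.4 and the localization following (A.5), almost surely

$$\text{every compact subset of }Z\setminus\{0\}\text{ has upper box dimension at most }\log_\alpha(\lambda+\kappa).\tag{A.13}$$

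Hence $\dim Z\le\log_\alpha(\lambda+\kappa)$. Since $\kappa=O(\epsilon)$, this completes the proof of (2.6).

*Proof of (2.7).* Fix $\xi$ satisfying (A.13), and choose $\tau$ with $\lambda+\kappa<\tau<\alpha-\kappa$. Let $J$ be a compact interval with $0\notin\overline{\zeta(J)}$. Since $\zeta$ is strictly increasing, every point but at most one has such an interval as a neighborhood.

By (A.13), $\zeta(J)$ meets $O(\tau^t)$ grid intervals of length $\alpha^{-t}$. Their preimages partition $J$ into intervals. On each of these, the monotone function $G_t$ varies by at most $2+4R$, by (2.2). Hence $\int_JG_t'=O(\tau^t)$, and Fatou's lemma gives

$$\liminf_t\tau^{-t}G_t'(w)<\infty\qquad\text{for almost every }w.\tag{A.14}$$

Take such a $w$ at which $h$ is differentiable. The function

$$\big(y_t(w),\,k_t(w)-y_t(w)\big)=\Phi^t\big(w,\,h(w)-w\big)$$

is differentiable at $w$ for every $t$. Its derivative $\Delta_t$ is a nonzero solution of (A.11), and $G_t'(w)\ge c\|\Delta_t\|$ by (A.12).

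If some $\Delta_t$ were fast, then by (ii) $G_t'(w)$ would grow at least at the geometric rate $\alpha-\kappa>\tau$, contrary to (A.14). Thus (iv) gives $|p_0|\le\gamma|q_0|$. Since $\Delta_0=(1,h'(w)-1)$, we have $p_0+q_0=1$, and so

$$h'(w)=1+(\lambda/\alpha-1)q_0=\frac1{\beta\alpha^2}+O(\epsilon).$$

Multiplying by $e^{h(w)-w}=\alpha\beta+O(\epsilon)$ gives (2.7). □

## References

Amir, R., Mirman, L.J., Perkins, W.R., 1991, One-sector nonclassical optimal growth: optimality conditions and comparative dynamics, International Economic Review 32, 625–644.

Aubry, S., Le Daeron, P.Y., 1983, The discrete Frenkel-Kontorova model and its extensions I, Physica D 8, 381–422.

Dechert, W.D., Nishimura, K., 1983, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, Journal of Economic Theory 31, 332–354.

Handa, K., 1993, A remark on shocks in inviscid Burgers turbulence, in: Fitzmaurice, N., et al. (eds.), Nonlinear Waves and Weak Turbulence, Birkhäuser, Boston.

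Kamihigashi, T., 2014, Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence, Economic Theory 56, 251–273.

Kamihigashi, T., Roy, S., 2007, A nonsmooth, nonconvex model of optimal growth, Journal of Economic Theory 132, 435–460.

Levhari, D., Liviatan, N., 1972, On stability in the saddle-point sense, Journal of Economic Theory 4, 88–93.

Mather, J.N., 1986, A criterion for the non-existence of invariant circles, Publications Mathématiques de l'IHÉS 63, 153–204.

Molchan, G., 2016, The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points, arXiv:1611.02521.

Mulmuley, K., Vazirani, U.V., Vazirani, V.V., 1987, Matching is as easy as matrix inversion, Combinatorica 7, 105–113.

Romer, P., 1986, Increasing returns and long-run growth, Journal of Political Economy 94, 1002–1037.

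Santos, M.S., 1991, Smoothness of the policy function in discrete time economic models, Econometrica 59, 1365–1382.

She, Z.-S., Aurell, E., Frisch, U., 1992, The inviscid Burgers equation with initial data of Brownian type, Communications in Mathematical Physics 148, 623–641.

Sinai, Ya.G., 1992, Statistics of shocks in solutions of inviscid Burgers equation, Communications in Mathematical Physics 148, 601–621.

Skiba, A.K., 1978, Optimal growth with a convex-concave production function, Econometrica 46, 527–539.
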